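# Pooled Anytime MiniBatch: Minimax Regret for Online Distributed Optimization on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

In online distributed optimization, $n$ nodes of unequal speed learn from a common data distribution and communicate only with their neighbors. The Anytime MiniBatch method of Ferdinand et al. has a regret bound of order $c_{\max}\sqrt m$, where $m$ is the total work and $c_{\max}$ is the largest work in one epoch. Its communication cost per epoch grows with the inverse spectral gap of the network. Under the same assumptions on the losses, we give a method with regret $O(c_{\max}\sqrt{\log n}+\sqrt m)$ on every connected graph. It needs one communication round per epoch, and a constant fraction of each epoch's work to be available for computing. We also determine the minimax regret, up to universal constants, for every graph and every profile of steady node speeds. It is a Euclidean norm, taken over sample sizes, of the times that nodes need to pool that many samples. The matching lower bound holds for all randomized first-order methods and shows that the factor $\sqrt{\log n}$ cannot be removed.

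## 1 Introduction

A distributed learner loses time in two ways: fast nodes wait for slow ones, and all nodes wait for information to cross the network. Anytime MiniBatch (AMB), due to Ferdinand et al. (2019), removes the first kind of waiting. It fixes the duration of an epoch and lets the minibatch size vary.

The second kind remains. The main theorem of that paper (Theorem 2) bounds the regret on each sample path of minibatch sizes by an expression containing
$$
\big(\sigma^2/2+2KD\epsilon+2L\epsilon\big)\,c_{\max}\sqrt m. \tag{1}
$$
Here $\sigma,K,L,D$ are the noise, smoothness, Lipschitz and diameter constants, and $\epsilon$ is the consensus error. That error is guaranteed by running $\log(2\sqrt n(1+2L/\epsilon))/(1-\lambda_2)$ rounds in every epoch, where $1-\lambda_2$ is the spectral gap. On a ring, this is at least of order $n^2\log n$ rounds.

We show that nodes need not wait for the whole network. In our method, *Pooled Anytime MiniBatch* (PAMB), nodes pool gradients within neighborhoods that grow over time. Each pooled gradient supports many variance-reduced steps that need no communication. We prove two main results.

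First, on every connected graph and every sample path, PAMB has a regret bound in which $c_{\max}$ and $\sqrt m$ enter additively. Neither the spectral gap nor the diameter of the graph appears (Theorem 3).

Second, for steady but otherwise arbitrary speeds, we find the minimax regret of each graph up to universal constants, in the range $\sigma\le KD\le L$ (Theorem 5). The lower bound rests on a smooth random instance that is hard at many sample sizes at once.

For example, take a path with one gradient and one round per node and epoch, run for $\tau\ge n$ epochs. The minimax regret is $\Theta(n\sqrt{\log n}+\sqrt{n\tau})$. The bounds of Dekel et al. (2012) and Kluger et al. (2026) give a first term of order $n^2$.

## 2 Related work

Dekel et al. (2012) analyzed distributed minibatches with exact averaging. Their regret bound has an additive term proportional to the number of samples that arrive during one network-wide sum. Tsianos and Rabbat (2016) used approximate averaging, and Ferdinand et al. (2019) allowed variable minibatches. Later variants treat delayed gradients (Al-Lawati and Draper, 2020) and mirror descent (Eshraghi and Liang, 2020).

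For the final error of gossip methods, the best guarantee we know is that of Kluger et al. (2026). After $t$ rounds it is $\tilde O\big(\sigma D/\sqrt{nt}+KD^2/((1-\lambda_2)t^2)\big)$. They allow different objectives at different nodes, which we do not. For a common objective, Tyurin and Richtárik (2024) collect a target number of gradients over a tree, so that only nearby and fast workers matter. We use that idea too. Both works evaluate each sample once and assume smoothness only of expected losses. Proposition 9 shows that no guarantee of that kind can match ours. AMB assumes that each sample loss is smooth and convex, and we exploit this.

Our update is assembled from known parts. These are SVRG (Johnson and Zhang, 2013), its streaming form (Frostig et al., 2015), and doubling inner loops with warm starts (Allen-Zhu and Yuan, 2016). Lee et al. (2017), Wang et al. (2017), and Cutkosky and Busa-Fekete (2018) compute the reference gradient in parallel and run the inner loop on one machine. These are the closest algorithms to ours, but they sum over all machines in each outer iteration. Our analysis also uses a coupling argument of the kind found in Hardt et al. (2016).

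Our lower bound uses maxima of affine functions with decreasing offsets (Nemirovski, 1994), smoothing by infimal convolution (Guzmán and Nemirovski, 2015), and random rotations (Woodworth and Srebro, 2016). One group of affine pieces plays a role like that of the wall function of Bubeck et al. (2019). Hinder and Jiang (2026) nest hard stochastic problems into one piecewise linear instance to obtain asymptotic bounds. We need a sharp finite tradeoff between sample sizes for smooth losses.

## 3 System model and algorithm

The nodes are the vertices of a known, connected, undirected graph $G$. They seek
$$
w^*\in\arg\min_{w\in W}F(w),\qquad F(w)=\mathbb E_{x\sim Q}[f(w,x)].
$$
In epoch $t$, node $i$ first announces a point $w_i(t)\in W$, which is charged for $c_i(t)$ samples. It then makes at most $b_i(t)$ gradient evaluations, where $1\le b_i(t)\le c_i(t)$. Finally it communicates.

As in AMB, $c_i(t)$ includes work forgone while communicating. Samples are i.i.d. from $Q$ and independent of the *sample path* $(b_i(t),c_i(t))_{i,t}$. Unlike AMB, our method evaluates gradients at points other than $w_i(t)$, and evaluates some samples twice. Every evaluation counts against $b_i(t)$.

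Communication takes place in synchronous rounds between neighbors. The first $t$ epochs contain $\lfloor rt\rfloor$ rounds, where $r>0$ may be less than one. Let $B_i(t)$ be the ball of radius $\lfloor rt\rfloor$ around $i$. Any $t$ consecutive epochs suffice for a message to travel between $i$ and any node of $B_i(t)$.

Let integers $b_i\ge1$ be guaranteed speeds, so that $b_i(t)\ge b_i$. The choice $b_i=1$ is always valid. Define
$$
M_i(t)=t\sum_{j\in B_i(t)}b_j,\qquad t_i(N)=\min\{t\in\mathbb Z_{\ge1}: M_i(t)\ge N\}. \tag{2}
$$
We call $t_i(N)$ the *pooling time* of node $i$ for $N$ samples.

Each node holds a *state* $(k,a,y)$, consisting of a level $k$, an anchor $a\in W$ and an iterate $y\in W$. It always announces its current anchor. All nodes start from $(0,w(1),w(1))$ for a common $w(1)\in W$. The inputs are batch targets $N_k\ge2^k$.

**Setup.** Define deadlines by
$$
\theta_i(0)=0,\qquad \theta_i(k+1)=\theta_i(k)+6t_i(N_k)+4\cdot2^k .
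$$
For each level $k$, scan the nodes in nondecreasing order of $\theta_i(k)+5t_i(N_k)$. Make $i$ a *center* if its ball $B_i(t_i(N_k))$ is disjoint from the balls of the centers already chosen for this level. The ball of a center $v$ is its *cell*. Give the cell a shortest-path tree rooted at $v$. Give each of its nodes $j$ an integer quota of at most $b_jt_v(N_k)$, so that the quotas sum to $N_k$.

**Compute Phase.** When a level-$k$ center reaches level $k$, it starts a *job* by sending its anchor $a$ down its tree. Each node of the cell computes its quota of gradients at $a$, using fresh samples. A node abandons the job if its own level exceeds $k$.

**Pooling Phase.** In each round, a node working on a job sends its parent the sum and the number of the gradients that it has not yet passed on. Every node also sends its state to its neighbors. It adopts the received state of highest level if that level exceeds its own, breaking ties by node index. A message contains at most three vectors and a few scalars.

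**Update Phase.** When all $N_k$ gradients have arrived, the center forms their mean $g$ and sets $u_0=y$. For $s=0,\dots,2^k$, it draws a fresh sample $x_s$ and computes
$$
u_{s+1}=\Pi_W\Big(u_s-\frac1{\beta_k}\big[\nabla f(u_s,x_s)-\nabla f(a,x_s)+g\big]\Big), \tag{3}
$$
where $\Pi_W$ is Euclidean projection and
$$
\beta_k=88K+\frac{6\sigma}{D}\sqrt{Z_k},\qquad Z_k=\sum_{j=0}^k\frac{4^j}{N_j}.
$$
Its new state has level $k+1$, an anchor drawn uniformly from $u_1,\dots,u_{2^k}$, and iterate $u_{2^k+1}$. The update takes $2(2^k+1)$ evaluations, hence at most $4\cdot2^k$ epochs.

All levels from some point on may instead be declared *global*. A global level has one center, node 1, whose cell is the whole graph. There are no quotas, and every node contributes all the gradients it can. The center stops collecting at the end of the first epoch at which it has at least $N_k$ gradients and $3\cdot2^k$ epochs have passed since it reached level $k$. The number actually collected then replaces $N_k$ in the update phase and in all later sums $Z_j$.

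## 4 Analysis

We first bound the regret on an arbitrary sample path. We then determine the minimax regret for steady speeds, and finally average over random sample paths. Throughout, $C$ denotes a universal constant, $\asymp$ denotes equality up to universal constants, and logarithms are to base two.

### 4.1 Preliminaries

We keep the assumptions of Ferdinand et al. (2019). The set $W\subset\mathbb R^d$ is closed and convex, with diameter $D$. Each $f(\cdot,x)$ is convex and $L$-Lipschitz on $W$ and has a $K$-Lipschitz gradient there, with $K>0$. Further,
$$
\mathbb E\|\nabla f(w,x)-\nabla F(w)\|^2\le\sigma^2 .
$$
Our upper bounds use this inequality only at $w=w^*$. They depend on $L$ only through $\Delta=F(w(1))-F(w^*)\le LD$.

Write $b(t)=\sum_ib_i(t)$ and $c(t)=\sum_ic_i(t)$. Let $m=\sum_{t\le\tau}c(t)$ and $m_b=\sum_{t\le\tau}b(t)\le m$. The point $w_i(t)$ is independent of the samples for which it is charged. The regret of Ferdinand et al. on a fixed sample path therefore equals
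$$
R(\tau)=\sum_{t=1}^\tau\sum_{i=1}^nc_i(t)\,\mathbb E\big[F(w_i(t))-F(w^*)\big].
$$

### 4.2 Sample path analysis

The first lemma bounds the time needed to reach each level.

**Lemma 1.** *If the levels below $k$ are not global, then node $i$ has level at least $k$ at the end of epoch $\theta_i(k)$.*

Given the sample path, the timing of jobs and adoptions does not depend on the data. Each state of level $k$ thus descends from a fixed chain of $k$ jobs, each using fresh samples. All completed jobs of a given level use the same number of samples. Hence all level-$k$ states have the same distribution. For an anchor $a_k$ with this distribution, put
$$
\phi_k=\mathbb E\langle\nabla F(a_k),a_k-w^*\rangle\ \ge\ \mathbb E[F(a_k)-F(w^*)].
$$

**Lemma 2.** *For every level $J$ that is reached, with $Z_{-1}=0$,*
$$
\sum_{k=0}^J2^k\phi_k\le2\Delta+353KD^2+46\sigma D\sqrt{Z_{J-1}}.
$$

The lemmas are proved in Apps. A and B.

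Our first tuning does not use the horizon. Suppose that $b_i(t)\ge b_{\min}$ for an integer $b_{\min}\ge1$, and set all $b_i=b_{\min}$. Let $k_*$ be the least $k\ge0$ with $r2^k\ge n-1$, and declare the levels $k\ge k_*$ global. For a parameter $\bar b\ge1$, set
$$
N_k=b_{\min}2^k\big(1+\lfloor r2^k\rfloor\big)\quad(k<k_*),\qquad N_k=2^k\bar b\quad(k\ge k_*). \tag{4}
$$

**Theorem 3.** *Suppose that $c(t)\le c_{\max}$ and $c(t)\le\kappa b(t)$ for all $t\le\tau$, where $1\le\kappa\le c_{\max}$. On every connected graph, PAMB with (4) and $\bar b=c_{\max}/\kappa$ satisfies*
$$
R(\tau)\le C\,c_{\max}\left(\Delta+KD^2+\sigma D\sqrt{\frac{\log(8n)}{r\,b_{\min}}}\right)+C\kappa\,\sigma D\sqrt{m_b}. \tag{5}
$$

The proof is in App. C. Compared with (1), the coefficient $c_{\max}$ of the growing term becomes $\kappa$. This is a constant when a fixed fraction of each epoch is spent computing. The consensus error is absent, and the network enters only through $n$ and $r$.

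**Corollary 4.** *If also $rb_{\min}\ge\log(8n)$, $\kappa=O(1)$ and $\sigma\le L$, then on every connected graph*
$$
R(\tau)=O\big(c_{\max}(LD+KD^2)+\sigma D\sqrt m\big).
$$

One round per epoch is therefore enough for the centralized bound if each node computes $\log(8n)$ gradients per epoch.

### 4.3 Minimax analysis

Fix a speed profile $(b_i,c_i)_{i\le n}$ and put $c=\sum_ic_i$. With the pooling times (2), define
$$
A(N)=\sum_{i=1}^nc_i\min\{\tau,t_i(N)\},\qquad
\Gamma=\left(\sum_{\ell=0}^\infty\frac{A(2^\ell)^2}{2^\ell}\right)^{1/2}. \tag{6}
$$
The quantity $A(N)$ counts the predictions that nodes make before they can pool $N$ samples.

By a *first-order method* we mean any randomized method with the following access to the problem. In epoch $t$, node $i$ draws at most $b_i(t)$ samples and evaluates $(f,\nabla f)$ at most $b_i(t)$ times. It may use any point of $W$ and any sample that it has drawn or received. The method may know the graph, the sample path and all the constants. Its messages may have any size.

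**Theorem 5.** *Fix any connected graph, any $r>0$, any speed profile and any horizon $\tau$.*

*(a) There are targets $N_k$ such that, on every sample path with $b_i(t)\ge b_i$ and $c_i(t)\le c_i$, PAMB satisfies*
$$
R(\tau)\le C\big[c(\Delta+KD^2)+\sigma D\,\Gamma\big].
$$

*(b) Let $0<\sigma\le\min\{L,KD\}$, and fix a sample path with $b_i(t)\le b_i$ and $c_i(t)\ge c_i$. In every sufficiently large dimension, each first-order method has an instance satisfying the assumptions of Sec. 4.1 on which*
$$
R(\tau)\ge\max\{cLD/2,\ \sigma D\,\Gamma/1040\}.
$$

*In particular, if $b_i(t)=b_i$, $c_i(t)=c_i$ and $0<\sigma\le KD\le L$, then the dimension-free minimax regret is*
$$
R^*(\tau)\asymp cLD+\sigma D\,\Gamma .
$$

Theorem 5 is proved in App. D. Speeds may differ arbitrarily between nodes, so persistent stragglers are covered. The two parts also match when each speed fluctuates within a constant factor, since this changes $c$ and $\Gamma$ by constant factors.

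The classical lower bound at a single sample size $N$ gives $\sigma DA(N)/\sqrt N$, which captures only the largest term of (6). Adding the optimal errors over all sample sizes gives the sum of these terms, which can be too large. The true value is their Euclidean norm. The lower bound comes from the next lemma, proved in App. E.

**Lemma 6.** *Let $0<\sigma\le\min\{L,KD\}$. Let positive integers $n_1,\dots,n_q$ and positive reals $\lambda_1,\dots,\lambda_q$ satisfy*
$$
n_{k+1}\ge2n_k,\qquad\lambda_{k+1}\le\lambda_k/2,\qquad\sum_{k=1}^qn_k\lambda_k^2\le(\sigma D/26)^2 .
$$
*For all large $d$, there is one distribution over instances satisfying Sec. 4.1 with the following property. For every $k$, each randomized procedure that uses at most $n_k$ samples and at most $n_k$ evaluations returns a point $w\in W$ with $\mathbb E[F(w)-F(w^*)]\ge\lambda_k/4$.*

**Corollary 7.** *Let $r=b_i=c_i=1$ and $\sigma=KD=L$. On the complete graph and on the square grid, $R^*(\tau)\asymp LD(n+\sqrt{n\tau})$. On the path and on the ring,*
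$$
R^*(\tau)\asymp LD\big(n\sqrt{\log(2\tau)}+\sqrt{n\tau}\big).
$$

The computation is at the end of App. D. Taking $\tau=n$ on the path shows that the logarithm in (5) cannot be removed.

### 4.4 Expected regret analysis

Now let the vectors $(b_i(t),c_i(t))_{i\le n}$ be i.i.d. across epochs with law $p$, and let $b_i(t)\ge b_{\min}$ almost surely. Put $\bar c=\mathbb E_p[c(t)]$, $\bar m=\tau\bar c$ and $1/\hat b=\mathbb E_p[1/b(t)]$.

**Theorem 8.** *On every connected graph, PAMB with (4) and $\bar b=1$ satisfies*
$$
\mathbb E_p[R(\tau)]\le C\bar c\left(\Delta+KD^2+\sigma D\sqrt{\frac{\log(8n)}{r\,b_{\min}}}\right)+C\sigma D\sqrt{\bar c\,\bar m/\hat b}.
$$

The proof is in App. F. This removes the consensus terms from Theorem 4 of Ferdinand et al. (2019). The tuning uses no moments of $p$.

## 5 Wall time analysis

Suppose that one gradient and one round together take one unit of time, so that $r=b_i=c_i=1$. Let $G$ be a path, whose spectral gap is of order $n^{-2}$, and let the problem constants be of order one.

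A network-wide sum lasts while $\Theta(n^2)$ samples arrive, so the bound of Dekel et al. (2012) is $O(n^2+\sqrt{n\tau})$. The error bound of Kluger et al. (2026), capped at a constant and summed over time, gives $\tilde O(n^2+\sqrt{n\tau})$. Both reach the centralized regret $\sqrt{n\tau}$ at a time of order $n^3$, up to logarithms. The final error of Kluger et al. reaches the centralized rate earlier, at about $n^{5/3}$.

PAMB reaches the centralized regret at time $O(n\log n)$, and Corollary 7 shows that this is optimal. The next result, proved in App. G, shows that the gain is unavailable in the usual stochastic oracle model.

**Proposition 9.** *Consider the path with $n\ge2$ and $r=b_i=c_i=1$, and let $W$ be the unit ball. Assume only that $F$ is convex and $1$-smooth with a global minimizer in $W$, and that each query returns an independent unbiased gradient of variance at most $1$. Then every method has worst-case regret $\Omega\big(n\tau^{1/5}/\log^2(n\tau)\big)$.*

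At $\tau=n$ this is $n^{6/5}$ up to logarithms, against $n\sqrt{\log n}$ in Theorem 3.

## 6 Conclusion

Under the assumptions of Anytime MiniBatch, low regret does not require consensus. Pooling gradients over growing neighborhoods gives a bound free of the network topology on every sample path. For steady speeds, it attains the minimax regret of each graph.

The method needs the graph in advance, and we have not optimized its constants or tested it numerically. The minimax regret remains open outside the range $\sigma\le KD\le L$, in fixed dimension, and for speeds that vary over time by unbounded factors.

## A Proof of Lemma 1

We use induction on $k$. The case $k=0$ is immediate. Assume the claim for $k$, and write $h=2^k$ and $T_i=t_i(N_k)$.

Let $v$ be a level-$k$ center and let $t=\theta_v(k)$. We show that $v$ has level above $k$ at the end of epoch $t+4T_v+4h$. Suppose not. Then $v$ has level exactly $k$ from the end of epoch $t$ until that time. No node of its cell has level above $k$ at the end of epoch $t+3T_v$, since a higher level would reach $v$ within $T_v$ more epochs.

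Cells of one level are disjoint, so the job of $v$ runs undisturbed until epoch $t+3T_v$. The anchor is delivered by epoch $t+T_v$, the quotas are completed by $t+2T_v$, and all gradients arrive by $t+3T_v$. The update ends by $t+3T_v+4h$, a contradiction.

Now take any node $i$. By the selection rule, there is a center $v$, possibly $i$ itself, such that $B_v(T_v)$ meets $B_i(T_i)$ and $\theta_v(k)+5T_v\le\theta_i(k)+5T_i$. A level spreads from $v$ to $i$ within $T_v+T_i$ epochs. So $i$ has level above $k$ by the end of epoch
$$
\theta_v(k)+5T_v+4h+T_i\le\theta_i(k)+6T_i+4h=\theta_i(k+1).\qquad\blacksquare
$$

## B Proof of Lemma 2

We may assume that $W$ has nonempty interior. Otherwise we work in its affine hull and project all gradients onto its directions, which does not change (3).

We use the co-coercivity (Baillon–Haddad) inequality
$$
\|\nabla f(u,x)-\nabla f(v,x)\|^2\le K\langle\nabla f(u,x)-\nabla f(v,x),u-v\rangle,\qquad u,v\in W. \tag{7}
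$$
It needs convexity and smoothness only on $W$. Indeed, for a $C^2$ function the gradient difference is $H(u-v)$, where the averaged Hessian satisfies $0\preceq H\preceq KI$. Mollification gives (7) in the interior of $W$, and continuity extends it to the boundary.

Put $g^*=\nabla F(w^*)$ and
$$
S(w)=\langle\nabla F(w)-g^*,w-w^*\rangle,\qquad S_0(w)=\langle g^*,w-w^*\rangle .
$$
Both are nonnegative on $W$, and $\phi_k=\mathbb E[S(a_k)+S_0(a_k)]$. By (7),
$$
\mathbb E_x\|\nabla f(w,x)-\nabla f(w^*,x)\|^2\le KS(w). \tag{8}
$$

**One job.** Consider a job started from $(k,a,y)$. Write $h=2^k$, $\eta=1/\beta_k$ and $\xi=g-\nabla F(a)$. Given $(a,y)$, the error $\xi$ has mean zero. By (8) and the variance bound at $w^*$,
$$
\mathbb E\|\xi\|^2\le(2\sigma^2+2K\phi_k)/N_k. \tag{9}
$$

Write the bracket in (3) as $g^*+v_s$. The optimality condition for the projection gives
$$
2\eta\langle g^*+v_s,u_{s+1}-w^*\rangle\le\|u_s-w^*\|^2-\|u_{s+1}-w^*\|^2-\|u_{s+1}-u_s\|^2 .
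$$
Since $2\eta\langle v_s,u_s-u_{s+1}\rangle\le\eta^2\|v_s\|^2+\|u_{s+1}-u_s\|^2$, we obtain
$$
2\eta S_0(u_{s+1})+2\eta\langle v_s,u_s-w^*\rangle\le\|u_s-w^*\|^2-\|u_{s+1}-w^*\|^2+\eta^2\|v_s\|^2. \tag{10}
$$

Decompose
$$
v_s=\big[\nabla f(u_s,x_s)-\nabla f(w^*,x_s)\big]-\big[\nabla f(a,x_s)-\nabla f(w^*,x_s)-\nabla F(a)+g^*\big]+\xi .
$$
The second bracket is centered, so (8) gives
$$
\mathbb E\|v_s\|^2\le3K\,\mathbb ES(u_s)+3K\phi_k+3\,\mathbb E\|\xi\|^2 .
$$
Averaging over $x_s$ also gives
$$
\mathbb E\langle v_s,u_s-w^*\rangle=\mathbb ES(u_s)+\mathbb E\langle\xi,u_s-w^*\rangle.
$$

To bound the last term, let $\tilde u_s$ follow (3) from the same start and with the same samples, but with $\nabla F(a)$ in place of $g$. By (7) and $\eta\le2/K$, the map $u\mapsto u-\eta\nabla f(u,x)$ is nonexpansive on $W$. Hence $\|u_s-\tilde u_s\|\le\eta s\|\xi\|$. Given $(a,y)$, the point $\tilde u_s$ is independent of $\xi$. Therefore
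$$
\mathbb E\langle\xi,u_s-w^*\rangle=\mathbb E\langle\xi,u_s-\tilde u_s\rangle\ge-\eta s\,\mathbb E\|\xi\|^2 .
$$

Let $\rho_k=\mathbb E\|y-w^*\|^2\le D^2$ for a level-$k$ iterate $y$. Sum (10) over $s=0,\dots,h$, take expectations and divide by $\eta$. Using $3K\eta\le1$ and $S,S_0\ge0$, we get
$$
h\phi_{k+1}=\sum_{s=1}^h\mathbb E[S(u_s)+S_0(u_s)]\le\beta_k(\rho_k-\rho_{k+1})+3K\eta(h+1)\phi_k+\eta(h+1)(h+3)\,\mathbb E\|\xi\|^2 .
$$
Now apply (9) with $h+1\le2h$, $(h+1)(h+3)\le8h^2$ and $N_k\ge h$. The total coefficient of $\phi_k$ is at most $22K\eta h\le h/4$. With $X_k=2^k\phi_k$, this gives
$$
\tfrac12X_{k+1}\le\tfrac14X_k+\beta_k(\rho_k-\rho_{k+1})+\frac{16\sigma^2(Z_k-Z_{k-1})}{\beta_k}.
$$

**Summation.** Smoothness gives $X_0\le\Delta+KD^2/2$, which settles $J=0$. For $J\ge1$, the sequence $\beta_k$ is nondecreasing, so $\sum_{k<J}\beta_k(\rho_k-\rho_{k+1})\le\beta_{J-1}D^2$. Also $\sum_{k<J}(Z_k-Z_{k-1})/\sqrt{Z_k}\le2\sqrt{Z_{J-1}}$. Thus
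$$
\sum_{k=0}^JX_k\le2X_0+4\beta_{J-1}D^2+\tfrac{64}{3}\sigma D\sqrt{Z_{J-1}}\le2\Delta+353KD^2+46\sigma D\sqrt{Z_{J-1}}.\qquad\blacksquare
$$

## C Proof of Theorem 3

Let $\mathcal T_k$ be the set of epochs $t\le\tau$ in which some node announces a level-$k$ anchor. Let $J$ be the highest level announced by epoch $\tau$. Then
$$
R(\tau)\le\sum_{k\le J}\phi_k\sum_{t\in\mathcal T_k}c(t).
$$
We claim that
$$
\sum_{t\in\mathcal T_k}c(t)\le20\cdot2^kc_{\max}. \tag{11}
$$

**Levels below $k_*$.** Connectivity gives $|B_i(2^k)|\ge1+\lfloor r2^k\rfloor$, so $t_i(N_k)\le2^k$. Hence $\theta_i(k)\le10\cdot2^k$ for all $k\le k_*$. By Lemma 1, $\mathcal T_k\subset[1,20\cdot2^k]$ for $k<k_*$, which proves (11) for these levels.

**Global levels.** Let $h=2^k$, and let $t_0$ be the epoch in which the center reaches level $k$, with $t_0=0$ if $k=0$. At most $10h$ epochs of $\mathcal T_k$ lie in $[1,t_0]$. For $k=k_*$ this follows from Lemma 1. For $k>k_*$ there are none, because the center creates the level.

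If $t_0\ge\tau$, the claim follows. Otherwise, let $t_1$ be the epoch at which the center stops collecting, or $\tau$ if that is earlier. If $t_1\le t_0+3h$, the epochs in $(t_0,t_1]$ have total weight at most $3hc_{\max}$.

Suppose instead that $t_1>t_0+3h$. A message crosses the graph in $h$ epochs. So all evaluations in the epochs $(t_0+h,\,t_1-1-h]$ belong to this job and have arrived by epoch $t_1-1$. The center did not stop then, so they number fewer than $N_k$. These epochs have total weight at most $\kappa N_k=hc_{\max}$. The remaining epochs of $(t_0,t_1]$ number $2h+1\le3h$.

After $t_1$, the update takes at most $4h$ epochs, and the new level spreads in at most $h$ more. The total weight is at most $(10+1+3+4+1)hc_{\max}$, which proves (11).

**The sum $Z_{J-1}$.** The levels below $k_*$ contribute at most
$$
\frac1{b_{\min}}\sum_{k<k_*}\frac{2^k}{1+\lfloor r2^k\rfloor}\le\frac1{b_{\min}}\Big(\frac2r+\frac{1+\log n}r\Big)=\frac{\log(8n)}{rb_{\min}}. \tag{12}
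$$
Here the terms with $r2^k<1$ sum to at most $2/r$. There are at most $1+\log n$ other terms, each at most $1/r$.

A global level $k<J$ has been completed by epoch $\tau$, and it contributes at most $4^k/N_k=N_k/\bar b^2$. These jobs use distinct evaluations, so their targets sum to at most $m_b$. Therefore
$$
Z_{J-1}\le\frac{\log(8n)}{rb_{\min}}+\frac{\kappa^2m_b}{c_{\max}^2}.
$$
Combining this with (11) and Lemma 2 gives (5). $\blacksquare$

## D Proof of Theorem 5 and Corollary 7

Since $M_i(2t)\ge2M_i(t)$, we have $t_i(2N)\le2t_i(N)$. Thus $A$ is nondecreasing and
$$
A(1)=c,\qquad A(2N)\le2A(N),\qquad A(N)=c\tau\ \text{ for all large }N. \tag{13}
$$

**Part (a).** Let $J=\lceil\log\tau\rceil$. For $k<J$, let $N_k$ be the largest power of two with $A(N_k)\le c2^k$. Use no global levels, and start no jobs at level $J$.

By (13), $N_k$ is finite, $N_k\ge2^k$, and $c2^{k-1}<A(N_k)\le c2^k$. In particular the $N_k$ are distinct, so
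$$
Z_{J-1}=\sum_{k<J}\frac{4^k}{N_k}\le\frac4{c^2}\sum_{k<J}\frac{A(N_k)^2}{N_k}\le\frac{4\Gamma^2}{c^2}.
$$
By Lemma 1, node $i$ announces a level-$k$ anchor in at most $\min\{\tau,\theta_i(k+1)\}$ of the first $\tau$ epochs, for $k<J$. The total weight of level $k$ is therefore at most
$$
\sum_ic_i\min\{\tau,\theta_i(k+1)\}\le\sum_{j\le k}\big(6A(N_j)+4c2^j\big)\le20c2^k .
$$
The weight of level $J$ is at most $c\tau\le c2^J$. Hence $R(\tau)\le20c\sum_{k\le J}2^k\phi_k$, and Lemma 2 completes the proof.

**Part (b).** Let $W$ be the ball of radius $D/2$ about the origin. First take $f(w,x)=\pm L\langle e,w\rangle$, with a unit vector $e$ and a random sign fixed in advance. The points $w_i(1)$ do not depend on the sign. The first epoch therefore costs at least $cLD/2$ on average.

For the second bound, put $p_\ell=A(2^\ell)/2^\ell$, so that $\Gamma^2=\sum_\ell2^\ell p_\ell^2$. By (13), $p_\ell$ is nonincreasing, starts at $c$ and tends to zero. Split the indices into the finite groups
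$$
\{\ell:\ c2^{-j-1}<p_\ell\le c2^{-j}\},\qquad j\ge0 .
$$
Within a nonempty group, the sum of $2^\ell p_\ell^2$ is at most eight times its last term. Keep the last index of each nonempty group. Then keep only the even $j$ or only the odd $j$, whichever gives the larger sum. At least $\Gamma^2/16$ remains.

After truncation, we have indices $\ell_1<\dots<\ell_q$ with
$$
p_{\ell_{k+1}}\le p_{\ell_k}/2,\qquad P^2:=\sum_k2^{\ell_k}p_{\ell_k}^2\ge\Gamma^2/25 .
$$
Draw the instance from Lemma 6 with $n_k=2^{\ell_k}$ and $\lambda_k=\sigma Dp_{\ell_k}/(26P)$.

The samples and evaluations that can influence $w_i(t)$, directly or indirectly, occur before epoch $t$ at nodes of $B_i(t-1)$. A single procedure can replay them in time order and output $w_i(t)$. It uses at most $M_i(t-1)$ samples and at most $M_i(t-1)$ evaluations, and $M_i(t-1)<n_k$ whenever $t\le t_i(n_k)$.

Apply Lemma 6 with the least such $k$, if there is one. Since $\sum_{j\ge k}\lambda_j\le2\lambda_k$,
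$$
\mathbb E[F(w_i(t))-F(w^*)]\ge\frac18\sum_{j:\ t\le t_i(n_j)}\lambda_j .
$$
Multiply by $c_i$ and sum over $i$ and $t\le\tau$. The regret, averaged over the instance, is at least
$$
\frac18\sum_j\lambda_jA(n_j)=\frac{\sigma DP}{208}\ge\frac{\sigma D\,\Gamma}{1040}.
$$
In both constructions, some instance attains at least the average. $\blacksquare$

**Corollary 7.** On the path and the ring, $t_i(N)\asymp N^{1/2}+N/n$. On the square grid, $t_i(N)\asymp N^{1/3}+N/n$. On the complete graph, $t_i(N)\asymp1+N/n$.

We use $\min\{\tau,x+y\}\asymp\min\{\tau,x\}+\min\{\tau,y\}$. The term $N/n$ contributes
$$
\sum_\ell2^{-\ell}\min\{\tau,2^\ell/n\}^2\asymp\tau/n
$$
to $\Gamma^2/n^2$. The term $N^{1/2}$ contributes $\sum_\ell\min\{2^{-\ell}\tau^2,1\}\asymp\log(2\tau)$. The terms $N^{1/3}$ and $1$ each contribute $\Theta(1)$. $\blacksquare$

## E Proof of Lemma 6

**The instance.** Put $\alpha=\sigma/3$ and $\gamma_k=\alpha/(2\sqrt{n_k})$, with $\gamma_{q+1}=\lambda_{q+1}=0$. Let $\delta=\lambda_q/(10\alpha)$. Choose an integer $p\ge n_q$ with $\alpha D/\sqrt p\le\lambda_q/10$.

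In $\mathbb R^{q+p}$, take mutually orthogonal vectors $\mu_1,\dots,\mu_q,e_1,\dots,e_p$ with $\|e_i\|=1$ and $\|\mu_j\|^2=\gamma_j^2-\gamma_{j+1}^2$. Let $\nu_j=\mu_j+\dots+\mu_q$, so that $\|\nu_j\|=\gamma_j$. Define
$$
H(u)=\max\Big\{\max_{j\le q}\big(\lambda_j-\langle\nu_j,u\rangle\big),\ \max_{i\le p}\alpha\langle e_i,u\rangle\Big\},
$$
$$
\Psi(u)=\min_v\Big\{H(v)+\langle\nu_1,v\rangle+\tfrac K2\|v-u\|^2\Big\}.
$$
Let $U:\mathbb R^{q+p}\to\mathbb R^d$ be a uniformly random linear isometry, and let $W$ be the ball of radius $D/2$ about the origin. Set
$$
f(w,x)=\Psi(U^\top w)-\langle x,w\rangle,\qquad x\text{ uniform on }\{U(\nu_1+\alpha e_i):i\le p\}.
$$

As a Moreau envelope, $\Psi$ is convex and $K$-smooth. The slopes of the affine pieces of $H+\langle\nu_1,\cdot\rangle$ are $\nu_1-\nu_j$ and $\nu_1+\alpha e_i$. These slopes and the samples have norm at most $\sqrt5\,\alpha/2$. Hence $\|\nabla f\|\le\sqrt5\,\alpha\le\sigma\le L$, and all the assumptions hold.

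With $u=U^\top w$ and $\bar e=p^{-1}\sum_ie_i$, the objective is
$$
F(w)=\Psi(u)-\langle\nu_1,u\rangle-\alpha\langle\bar e,u\rangle. \tag{14}
$$

**A good point.** Let $v^\circ=\sum_j(\lambda_j-\lambda_{j+1})\mu_j/\|\mu_j\|^2$. Then $\langle\nu_j,v^\circ\rangle=\lambda_j$ for every $j$, so $H(v^\circ)=0$. Since $\|\mu_j\|^2\ge\gamma_j^2/2$,
$$
\|v^\circ\|^2\le\sum_j\frac{2\lambda_j^2}{\gamma_j^2}=\frac{72}{\sigma^2}\sum_jn_j\lambda_j^2\le\frac{D^2}9 .
$$
Put $u^\circ=v^\circ+\nu_1/K$. As $\gamma_1/K\le\sigma/(6K)\le D/6$, we have $Uu^\circ\in W$. Choosing $v=v^\circ$ in the definition of $\Psi(u^\circ)$ gives
$$
\Psi(u^\circ)-\langle\nu_1,u^\circ\rangle\le-\gamma_1^2/(2K). \tag{15}
$$

**A subspace of bad points.** Fix $k$ and a set $I\subset\{1,\dots,p\}$ with $|I|=n_k$. Define
$$
Y=\operatorname{span}\big(\{\mu_j:j<k\}\cup\{\nu_k+\alpha e_i:i\in I\}\big),\qquad Y_\delta=\{u:\operatorname{dist}(u,Y)<\delta\}.
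$$
Let $H_I$ be the maximum of those pieces of $H$ with $j\le k$ or $i\in I$. Average the piece $j=k$, with weight $4/5$, and the pieces $i\in I$, each with weight $1/(5n_k)$. For every $u$, this gives
$$
H(u)\ge H_I(u)\ge\tfrac45\lambda_k+\langle z,u\rangle,\qquad z=-\tfrac45\nu_k+\frac{\alpha}{5n_k}\sum_{i\in I}e_i. \tag{16}
$$
From $\alpha^2/n_k=4\gamma_k^2$ we get
$$
z\perp Y,\qquad\|z\|^2=\tfrac45\gamma_k^2,\qquad\|z+\nu_1\|^2=\gamma_1^2-\tfrac45\gamma_k^2 .
$$
Substituting (16) in the definition of $\Psi$ yields
$$
\Psi(u)-\langle\nu_1,u\rangle\ge\tfrac45\lambda_k+\langle z,u\rangle-\gamma_1^2/(2K).
$$
The last term cancels against (15). By (14), every $w\in W$ with $U^\top w\in Y_\delta$ therefore satisfies
$$
F(w)-F(w^*)\ge F(w)-F(Uu^\circ)\ge\tfrac45\lambda_k-\alpha\delta-\frac{\alpha D}{\sqrt p}\ge\tfrac35\lambda_k. \tag{17}
$$

**The other pieces are inactive near $Y$.** Let $u\in Y$, so that $H_I(u)\ge\frac45\lambda_k$ by (16). Each piece with $i\notin I$ vanishes at $u$.

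For $j>k$, put $\omega=\gamma_j^2/\gamma_k^2\in(0,1)$. Checking the generators of $Y$ shows that $\langle\nu_j,u\rangle=\omega\langle\nu_k,u\rangle$. Hence
$$
\lambda_j-\langle\nu_j,u\rangle\le\tfrac12\lambda_k-\omega\lambda_k+\omega H_I(u)\le H_I(u)-\big(\tfrac3{10}+\tfrac\omega5\big)\lambda_k .
$$
So on $Y$, every omitted piece lies at least $\frac3{10}\lambda_k$ below $H_I$. All pieces are $\alpha$-Lipschitz and $2\alpha\delta\le\lambda_k/5$. It follows that $H=H_I$ on $Y_\delta$.

Define $\Psi_I$ like $\Psi$, with $H_I$ in place of $H$. The slopes of $H_I+\langle\nu_1,\cdot\rangle$ all lie in $Y$. Thus $\Psi_I(u)=\Psi_I(P_Yu)$, where $P_Y$ is orthogonal projection onto $Y$. Moreover, the minimizer $v$ defining $\Psi_I(u)$ satisfies $v-u\in Y$.

If $u\in Y_\delta$, then this $v$ lies in $Y_\delta$, so $H(v)=H_I(v)$ and $\Psi(u)\le\Psi_I(u)$. The reverse inequality always holds. Therefore
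$$
\Psi(u)=\Psi_I(P_Yu)\qquad\text{for }u\in Y_\delta. \tag{18}
$$
The gradients agree as well, because $Y_\delta$ is open.

**The procedure stays near $Y$.** Take a procedure that uses at most $n_k$ samples and $n_k$ evaluations. Draw the indices of its samples in advance, independently of $U$. Extend them by a fixed rule to a set $I$ of size $n_k$. Condition on these indices, on the random seed of the procedure, and on the restriction of $U$ to $Y$.

This conditioning determines the samples, since $\nu_1+\alpha e_i\in Y$ for $i\in I$. It also determines the surrogate loss
$$
\tilde f(w,x)=\Psi_I(P_YU^\top w)-\langle x,w\rangle .
$$
When the procedure is run on $\tilde f$, its queries and its output are therefore at most $n_k+1$ fixed points of $W$.

Conditionally, the restriction of $U$ to $Y^\perp$ is a uniformly random isometry into $(UY)^\perp$. For each of these points $w$,
$$
\mathbb E\,\operatorname{dist}(U^\top w,Y)^2\le\frac{(q+p)D^2}{4(d-q-p)} .
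$$
Take $d\ge(q+p)\big(1+(n_q+1)D^2/\delta^2\big)$, a condition that does not depend on $k$. By Markov's inequality and a union bound, with probability at least $1/2$ all these points satisfy $U^\top w\in Y_\delta$.

On that event, (18) and induction on the queries show that the true run coincides with the surrogate run. Its output then satisfies (17). The error is always nonnegative, so its expectation is at least $\frac3{10}\lambda_k\ge\lambda_k/4$. $\blacksquare$

## F Proof of Theorem 8

Fix the sample path and use the notation of App. C. In a global job, all evaluations from the epochs $(t_0+h,t_0+2h]$ arrive by epoch $t_0+3h$. They number at least $h=N_k$, so the center stops at that epoch. The count in App. C now gives $|\mathcal T_k|\le20\cdot2^k$ for every $k$.

By the Cauchy–Schwarz inequality, a completed global job contributes to $Z_{J-1}$ at most
$$
\frac{h^2}{\sum_{t=t_0+h+1}^{t_0+2h}b(t)}\le\sum_{t=t_0+h+1}^{t_0+2h}\frac1{b(t)} .
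$$
These windows are disjoint. Together with (12), this gives
$$
Z_{J-1}\le\frac{\log(8n)}{rb_{\min}}+\sum_{t\le\tau}\frac1{b(t)} .
$$

The point $w_i(t)$ depends only on earlier epochs, so it is independent of $c_i(t)$. In $\mathbb E_p[R(\tau)]$ we may therefore replace each $c_i(t)$ by its mean. By Lemma 2,
$$
\mathbb E_p[R(\tau)]\le\bar c\;\mathbb E_p\sum_{k\le J}|\mathcal T_k|\,\phi_k\le20\bar c\Big(2\Delta+353KD^2+46\sigma D\,\mathbb E_p\sqrt{Z_{J-1}}\Big).
$$
Jensen's inequality and $\mathbb E_p\sum_{t\le\tau}1/b(t)=\tau/\hat b$ complete the proof. $\blacksquare$
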